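\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Corol}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\bf Exact minimax delay for sequential change-point detection in general integer-valued time series models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
We study how fast a parameter change can be detected in a series of counts when only the conditional mean is modelled. The answer depends on the direction of the change. If the new conditional mean exceeds the old one with positive probability, the minimax delay for a change at time $k$ is asymptotically $(\log k)/\K$, where $\K$ is an explicit information number. Otherwise, logarithmic delay is impossible, even with light tails. Under a moment condition $\E e^{\phi(Y_t)}<\infty$, the minimax delay is then asymptotically $\Delta^{-1}\int_0^{\log k}\phi^{-1}(s)\,ds$, where $\Delta$ is the average drop of the conditional mean. For $\phi(y)=cy$, this is $(\log k)^2/(2c\Delta)$. One open-end procedure, built on the Poisson quasi-likelihood, attains all these bounds without knowing $\phi$.

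\section{Introduction}
Let $\Theta\subset\R^d$ be compact and $\N_0=\{0,1,\ldots\}$. Following Ahmad and Francq (2016) and Diop and Kengne (2020), we describe a series of counts through a known family $(f_\theta)_{\theta\in\Theta}$ of conditional means.

\medskip
{\bf Class} $\mathcal{OD}(f_\theta)$: the $\N_0$-valued processes $(Y_t)_{t\in\Z}$ such that, with $\F_t=\sigma(Y_s,\,s\le t)$,
\begin{equation}\label{model}
\E(Y_t|\F_{t-1})=f_\theta(Y_{t-1},Y_{t-2},\ldots)\quad\text{for all }t\in\Z.
\end{equation}

Suppose that the parameter moves from $\theta_1$ to $\theta_2$ at an unknown time $k^*$, after a historical sample of size $m$. Diop and Kengne (2020) monitor the series with the Poisson quasi-maximum likelihood estimator (PQMLE) computed on recent windows. For $k^*$ proportional to $m$, they bound the detection delay by $O_P(m^{1/2+\varepsilon})$. We ask for the shortest delay that can be guaranteed when (\ref{model}) is all that is known about the dynamics.

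\medskip
Related monitoring schemes are studied by Bardet and Kengne (2014) and Kengne and Ngongo (2020). For a change in the mean, shorter polynomial delays are given by Kutta and D\"ornemann (2025). The logarithmic order is attained by Yu {\it et al.} (2023) for independent sub-Gaussian data, by Tang {\it et al.} (2026) for independent heavy-tailed data, and by Bastian and Kutta (2025) under weak dependence. The closest results with exact constants use the e-detectors of Shin {\it et al.} (2022). Ram and Ramdas (2026) find the optimal constant for an increase of the mean of bounded i.i.d.\ observations above a known baseline, and Saha and Ramdas (2026) allow the pre-change law to be unknown. The optimal delays found in these works are logarithmic.

The class (\ref{model}) differs in that it imposes no upper bound on the observations, no condition on the conditional variance and no rate of mixing. A deficit of the mean can therefore be hidden in rare large values, as in Bahadur and Savage (1956). Marginal moments restrict this only weakly, a phenomenon that Lesigne and Voln\'y (2001) observed for large deviations of martingales. We compute its exact cost in detection delay.
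\begin{itemize}
\item[(i)] We construct an open-end procedure whose false alarm probability is $O(1/\log m)$ whenever the process has some exponential moment. Its delay is at most $(1+o_P(1))(\log k^*)/\K$ if $f_{\theta_2}>f_{\theta_1}$ with positive probability after the change. Otherwise it is at most $(1+o_P(1))\Delta^{-1}\int_0^{\log k^*}\phi^{-1}(s)\,ds$, provided that $\E e^{\phi(Y_t)}<\infty$ before the change. The boundary is a weighted sum of the order statistics of the data and does not involve $\phi$.
\item[(ii)] We show that neither the orders nor the constants can be improved, even by a procedure that knows $\phi$ and the laws of both regimes.
\end{itemize}

Section 2 gives the assumptions. The procedure is studied in Section 3 and the lower bound in Section 4. Examples and concluding remarks follow in Sections 5 and 6, and all proofs are in Section 7.

\section{Assumptions and Poisson quasi-likelihood}
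We write $T_{\ell,k}=\{\ell,\ldots,k\}$, $x^+=\max(x,0)$, and $[x]$ for the integer part. The following conditions are in force throughout, with non-negative coefficients $\alpha_j,\beta_j$ and for sequences $y,y'\in\N_0^{\N}$ that are summable against $(\alpha_j+\beta_j)$.
\begin{enumerate}
\item[(\textbf{A1}):] $f_\theta\ge\underline c>0$ and $|f_\theta(y)-f_\theta(y')|\le\sum_{j\ge1}\alpha_j|y_j-y_j'|$, where $a=\sum_j\alpha_j<1$ and $\alpha_j=O(j^{-\gamma})$ for some $\gamma>3/2$;
\item[(\textbf{A2}):] $|f_\theta(y)-f_{\theta'}(y)|\le\|\theta-\theta'\|\big(\beta_0+\sum_{j\ge1}\beta_jy_j\big)$, where $\sum_j\beta_j<\infty$;
\item[(\textbf{A3}):] if $f_\theta=f_{\theta'}$ on the finitely supported sequences, then $\theta=\theta'$.
\end{enumerate}
For convex $\Theta$, they follow from the conditions of Diop and Kengne (2020).

\medskip
Let $\M(\theta)$ be the set of laws of stationary ergodic processes in $\mathcal{OD}(f_\theta)$ with $\E e^{cY_0}<\infty$ for some $c>0$. A law in $\M(\theta)$ is {\it identifying} if $f_{\theta'}(Y_0,Y_{-1},\ldots)=f_\theta(Y_0,Y_{-1},\ldots)$ a.s.\ only for $\theta'=\theta$.

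A {\it tail function} is a convex, strictly increasing function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$ and at most polynomial growth. We set
\[
\M_\phi(\theta)=\{P\in\M(\theta):\ \E_Pe^{\phi(Y_0)}<\infty\},\qquad v=\phi^{-1},\qquad
\Psi(x)=\int_0^xv(s)\,ds=\int_0^\infty(x-\phi(y))^+dy.
\]
The function $v$ is concave with $v(0)=0$. Hence, for $x\ge0$ and $A\ge1$,
\begin{equation}\label{psi}
v(Ax)\le Av(x),\qquad \Psi(Ax)\le A^2\Psi(x),\qquad \tfrac12xv(x)\le\Psi(x)\le xv(x).
\end{equation}
Moreover, $x^\iota/C\le v(x)\le Cx$ on $[1,\infty)$ for some $\iota,C>0$.

\medskip
Put $\widehat\lambda_t(\theta)=f_\theta(Y_{t-1},\ldots,Y_1,0,\ldots)$. The Poisson quasi-log-likelihood of the historical sample is
\[
\widehat L_m(\theta)=\sum_{t=1}^m\big(Y_t\log\widehat\lambda_t(\theta)-\widehat\lambda_t(\theta)\big).
\]
For $m\ge16$, let $r_m=1/\log\log m$. We use a likelihood region around the PQMLE,
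\[
\widehat\Theta_m=\big\{\theta\in\Theta:\ \widehat L_m(\theta)\ge\max_\Theta\widehat L_m-mr_m\big\},
\]
and, for $t>m$, the upper and lower predictions
\[
\lambda_t^{\rm up}=\max_{\theta\in\widehat\Theta_m}\widehat\lambda_t(\theta)+r_m,\qquad
\lambda_t^{\rm lo}=(1-r_m)\min_{\theta\in\widehat\Theta_m}\widehat\lambda_t(\theta)-r_m.
\]

\section{Sequential change-point detection}
The observations are $Y_1,Y_2,\ldots$, and the hypotheses are as follows.
\begin{enumerate}
\item[H$_0$:] $(Y_t)\in\mathcal{OD}(f_{\theta_1})$ for some $\theta_1\in\Theta$.
\item[H$_1$:] For some $k^*>m$, $Y_t=X_t$ for $t\le k^*$ and $Y_{k^*+t}=Z_t$ for $t\ge1$. Here $X$ has an identifying law $P\in\M(\theta_1)$, and $Z$ has a law $Q\in\M(\theta_2)\setminus\M(\theta_1)$.
\end{enumerate}
In this section, the dependence between $X$ and $Z$ is arbitrary.

\medskip
The procedure combines two detectors. The first is an e-detector in the style of Shin {\it et al.} (2022), with starting times weighted as in Saha and Ramdas (2026). It uses a countable family of stakes, an idea from universal gambling (Algoet (1992)). Let $g_1,g_2,\ldots$ enumerate the functions $\N_0^n\to\mathbb Q\cap[0,1)$, $n\ge1$, that vanish outside a finite set. Write $g_{i,t}=g_i(Y_{t-1},\ldots,Y_{t-n})$, with unobserved values replaced by $0$, and set
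\[
\widehat D_k=\max_{i\le k}\ \max_{m<\ell\le k}\ \frac{1}{2^i\,\ell\log^2\ell}\prod_{t\in T_{\ell,k}}\Big(1-g_{i,t}+g_{i,t}\frac{Y_t}{\lambda_t^{\rm up}}\Big).
\]
The second is the cumulative sum of Page (1954), modified so that each large count resets it:
\[
\widehat S_m=0,\qquad \widehat S_k=\big(\widehat S_{k-1}+\lambda_k^{\rm lo}-Y_k\big)^+\,\one\{Y_k\le b_k\},\qquad b_k=[(\log\log k)^2].
\]
Its boundary is computed from the data. Let $N_k(y)=\#\{1\le t\le k:Y_t\ge y\}$, and let $Y_{(1)}\ge\cdots\ge Y_{(k)}$ be the ordered values of $Y_1,\ldots,Y_k$. Define
\[
\Gamma_k=\sum_{y\ge1}\log\big(1+N_k(y)\big)=\sum_{i=1}^kY_{(i)}\log\Big(1+\frac1i\Big).
\]
The stopping time is
\begin{equation}\label{stop}
\widehat\tau(m)=\inf\big\{k>m:\ \widehat D_k\ge1\ \text{ or }\ \widehat S_k\ge\Gamma_k+(\log k)(\log\log k)^4\big\}.
\end{equation}

To see where $\Gamma_k$ comes from, note that the exceedances of a level $y$ cut $T_{1,k}$ into $1+N_k(y)$ gaps. The cumulative conditional probability of an exceedance within one gap has an exponential tail, so its maximum over the gaps is at most about $\log(1+N_k(y))$. Summing over $y$ bounds the amount of conditional mean that can go unseen in a stretch without large counts.

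\begin{thm}\label{th1}
Under H$_0$, assume that $\sup_{t\in\Z}\E e^{cY_t}\le M$ for some $c,M>0$. Then
\[
\prob\{\widehat\tau(m)<\infty\}\le C/\log m,
\]
where $C$ depends only on $c$, $M$ and the family $(f_\theta)_{\theta\in\Theta}$.
\end{thm}
Thus any nominal level is respected for large $m$. Stationarity is not needed for this.

\medskip
Under H$_1$, put $\lambda_t^{(i)}=f_{\theta_i}(Z_{t-1},Z_{t-2},\ldots)$ for $i=1,2$, and
\[
\K=\sup_g\E\log\Big(1-g+g\frac{Z_1}{\lambda_1^{(1)}}\Big),\qquad \Delta=\E\big(\lambda_1^{(1)}-\lambda_1^{(2)}\big)^+,
\]
where $g$ ranges over the $[0,1]$-valued measurable functions of $(Z_0,Z_{-1},\ldots)$. These numbers depend only on $\theta_1$ and $Q$. By Lemma \ref{lemK}, $\K$ is finite, and $\K>0$ if and only if $\prob(\lambda_1^{(2)}>\lambda_1^{(1)})>0$. If $\K=0$, then $\Delta>0$, because $Q\notin\M(\theta_1)$. Define
\begin{equation}\label{delay}
h_\phi(k)=\begin{cases}(\log k)/\K&\text{if }\K>0,\\[2pt] \Psi(\log k)/\Delta&\text{if }\K=0.\end{cases}
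\end{equation}

\begin{thm}\label{th2}
Under H$_1$, let $\phi$ be any tail function such that $P\in\M_\phi(\theta_1)$. For every $\varepsilon>0$ and every sequence $k^*=k^*(m)>m$,
\[
\prob\big\{k^*<\widehat\tau(m)\le k^*+(1+\varepsilon)h_\phi(k^*)\big\}\underset{m\to\infty}{\longrightarrow}1.
\]
\end{thm}

\section{Lower bound for the detection delay}
A {\it procedure} is any sequence $(\tau(m))$ of stopping times of the observations. Denote by $\prob_k$ the law under H$_1$ when $k^*=k$ and the processes $X\sim P$ and $Z\sim Q$ are independent.

\begin{thm}\label{th3}
Let $\phi$ be a tail function, $\theta_1,\theta_2\in\Theta$, $Q\in\M(\theta_2)\setminus\M(\theta_1)$ and $\varepsilon\in(0,1)$. There is an identifying law $P\in\M_\phi(\theta_1)$ such that, for every procedure and every $T>1$,
\[
\frac1m\sum_{m<k\le Tm}\prob_k\big\{k<\tau(m)\le k+(1-\varepsilon)h_\phi(m)\big\}\underset{m\to\infty}{\longrightarrow}0.
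\]
\end{thm}
The law $P$ does not depend on $m$, and the procedure may use $P$ and $Q$. Suppose that its false alarm probability under $P$ is at most $\alpha+o(1)$. Then, for all but $o(m)$ of the change times in $(m,Tm]$, its delay exceeds $(1-\varepsilon)h_\phi(m)$ with probability at least $1-\alpha-o(1)$.

By (\ref{psi}), $h_\phi(k)\sim h_\phi(m)$ uniformly for $m<k\le Tm$. Theorems \ref{th2} and \ref{th3} therefore determine the minimax delay.

\begin{Corol}\label{cor}
Fix $\phi$, $\theta_1$, $Q$ and $T$ as in Theorem \ref{th3}. For $A>0$, consider the requirement
\[
\min_{m<k\le Tm}\prob_k\{k<\tau(m)\le k+Ah_\phi(m)\}\underset{m\to\infty}{\longrightarrow}1\quad\text{for every identifying }P\in\M_\phi(\theta_1).
\]
The procedure (\ref{stop}) meets it for every $A>1$. No procedure meets it for any $A<1$.
\end{Corol}

\section{Some examples}
When $\K=0$, the minimax delay has the following equivalents.
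\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\hline
Marginal tail&$\phi(y)$&$h_\phi(m)$\\ \hline
Exponential&$cy$&$(\log m)^2/(2c\Delta)$\\
Poisson type&$cy\log(1+y)$&$(\log m)^2/(2c\Delta\log\log m)$\\
Weibull type, $p\ge1$&$cy^p$&$p(\log m)^{1+1/p}/\big((p+1)c^{1/p}\Delta\big)$\\ \hline
\end{tabular}
\end{center}
In particular, sub-Gaussian marginals give the order $(\log m)^{3/2}$, already in the constant mean model $f_\theta\equiv\theta$.

\medskip
Consider the two parameter changes simulated by Diop and Kengne (2020), here with a conditionally Poisson post-change regime. In the model $\lambda_t=\omega+0.8Y_{t-1}$, the change from $\omega=0.5$ to $\omega=0.15$ has $\K=0$ and $\Delta=0.35$. Under $\E e^{cY_t}<\infty$, its minimax delay is $(\log m)^2/(0.7c)$, whereas the reverse change has a logarithmic delay.

In the INGARCH$(1,1)$ model, the change from $(8.2,0.2,0.13)$ to $(2.35,0.12,0.61)$ lowers the marginal mean from about $12.2$ to $8.7$. However, it raises the coefficient of $Y_{t-j}$ in $f_\theta$ for every $j\ge2$, so $\K>0$. The direction of a change is thus decided by the conditional means and not by the marginal ones.

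\section{Concluding remarks}
In the class (\ref{model}), a possible rise of the conditional mean is detected in a time that does not depend on the tail class. A pure decrease takes longer, by a factor that is the average of $\phi^{-1}$ over $[0,\log m]$, up to the constant $1/\Delta$. Adaptation to $\phi$ costs nothing at the first order.

These results concern the worst pre-change law in $\M_\phi(\theta_1)$, and a particular law may allow faster detection. The lower bound carries over to every larger class. The upper bounds use an exponential moment, which is more than Diop and Kengne (2020) require and which negative binomial INGARCH models with fixed dispersion generally lack. Finally, the iterated logarithms in (\ref{stop}) were chosen for the asymptotic analysis, and we make no claim about performance at moderate sample sizes.

\section{Proofs of the main results}
Constants $C$ may change from line to line. We often use Ville's inequality: a non-negative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$.

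Fix $\gamma'\in(1/2,\gamma-1)$. By (\textbf{A1}), any non-negative process $Y$ that is bounded in $L^2$ satisfies, for all $t\ge1$,
\begin{equation}\label{past}
\sum_{j\ge t}\alpha_jY_{t-j}\le t^{-\gamma'}R(Y),\qquad\text{where}\quad R(Y)=C\sum_{i\ge0}(1+i)^{\gamma'-\gamma}Y_{-i}\in L^2.
\end{equation}
We also put $B_t=1+\sum_{j\ge1}(\alpha_j+\beta_j)Y_{t-j}$. Under the assumptions of Theorem \ref{th1} or \ref{th2}, each moment of $B_t$ is bounded uniformly in $t$ and $k^*$.

\subsection{Results of the sequential change-point detection}
Under H$_0$, write $\lambda_t=\E(Y_t|\F_{t-1})$.

\begin{lem}\label{lemconf}
Under the assumptions of Theorem \ref{th1}, the event
\[
\Omega_m=\{\lambda_t^{\rm up}\ge\lambda_t\text{ and }\lambda_t^{\rm lo}\le(1-r_m)\lambda_t\text{ for all }t>m\}
\]
has probability at least $1-C/\log m$. If the law of $Y$ is an identifying element of $\M(\theta_1)$, then also $\delta_m=\sup_{\theta\in\widehat\Theta_m}\|\theta-\theta_1\|=o_P(1)$.
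\end{lem}

\noindent{\bf Proof.}
Let $u_t(\theta)=\log(\widehat\lambda_t(\theta)/\widehat\lambda_t(\theta_1))$. This function is $\F_{t-1}$-measurable, bounded by $CB_t$, and $CB_t$-Lipschitz in $\theta$. From $e^u-1\ge u$ and (\ref{past}),
\[
\widehat L_m(\theta)-\widehat L_m(\theta_1)\le\sum_{t=1}^m(Y_t-\lambda_t)u_t(\theta)+CR(Y)\sum_{t=1}^mt^{-\gamma'}B_t.
\]
The last term has expectation at most $C\sqrt m$. For fixed $\theta$, the first sum is a martingale with $L^2$ norm at most $C\sqrt m$. A $\delta$-net of $\Theta$ therefore gives
\[
\E\big(\max_\Theta\widehat L_m-\widehat L_m(\theta_1)\big)\le C(\delta^{-d}\sqrt m+\delta m).
\]
With $\delta=(\log m)^{-2}$, Markov's inequality yields $\prob(\theta_1\notin\widehat\Theta_m)\le C/(r_m\log^2m)$. By (\ref{past}),
\[
\prob\Big(\sup_{t>m}|\widehat\lambda_t(\theta_1)-\lambda_t|>r_m\Big)\le \frac{C}{r_m\sqrt m}.
\]
Outside these two events, $\Omega_m$ holds.

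For the second claim, let $\lambda_0(\theta)=f_\theta(Y_{-1},Y_{-2},\ldots)$. By (\ref{past}), the Lipschitz bound and the ergodic theorem, $\widehat L_m/m$ converges in probability, uniformly on $\Theta$, to the continuous function $\theta\mapsto\E(\lambda_0\log\lambda_0(\theta)-\lambda_0(\theta))$. For an identifying law, its only maximizer is $\theta_1$. Since $r_m\to0$, the claim follows. \hfill$\Box$

\begin{lem}\label{lemK}
The number $\K$ is finite, and it is positive if and only if $\prob(\lambda_1^{(2)}>\lambda_1^{(1)})>0$. Its value is unchanged if the supremum is restricted to $g_1,g_2,\ldots$
\end{lem}

\noindent{\bf Proof.}
Let $\zeta=Z_1/\lambda_1^{(1)}-1\ge-1$, which is in $L^2$, and $\varrho=\E(\lambda_1^{(2)}/\lambda_1^{(1)}-1)^+$. Since $\log(1+u)\le u$, we have $\K\le\varrho$. Take $g=\eta\one\{\lambda_1^{(2)}>\lambda_1^{(1)}\}$ with $0<\eta\le1/2$. The bound $\log(1+u)\ge u-u^2$ for $u\ge-1/2$ gives $\K\ge\eta\varrho-\eta^2\E\zeta^2$. This proves the first sentence.

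Next, $1+(1-\eta)g\zeta\ge(1-\eta)(1+g\zeta)$, so restricting $g$ to $[0,1-\eta]$ costs at most $-\log(1-\eta)$. On this interval, $g\mapsto\log(1+g\zeta)$ is $(|\zeta|/\eta)$-Lipschitz. Every measurable $g$ with values in $[0,1-\eta]$ is an $L^2$ limit of functions $g_i$ with values in that interval. Letting $\eta\to0$ ends the proof. \hfill$\Box$

\subsubsection{Proof of Theorem \ref{th1}}
By Lemma \ref{lemconf}, it suffices to bound the probability of an alarm on $\Omega_m$. On this event, each product in $\widehat D_k$ is at most $\prod_{t\in T_{\ell,k}}(1-g_{i,t}+g_{i,t}Y_t/\lambda_t)$, which is a non-negative martingale in $k$ started at $1$. The first detector thus contributes at most
\[
\sum_{i\ge1}\sum_{\ell>m}\frac{1}{2^i\ell\log^2\ell}\le\frac1{\log m}.
\]

For the second detector, fix $n=2^jm$ with $j\ge0$, and write
\[
L=\log(2n),\qquad l=\log L,\qquad b=b_{2n},\qquad r=r_m.
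\]
Let $U_t=\min(Y_t,b)$, $\overline U_t=\E(U_t|\F_{t-1})$ and $p_t(y)=\prob(Y_t\ge y|\F_{t-1})$. Then $\lambda_t=\overline U_t+\sum_{y>b}p_t(y)$.

Suppose that $n<k\le2n$ and $\widehat S_k>0$, and let $\ell-1$ be the last zero of $\widehat S$ before $k$. Then $Y_t\le b$ on $T_{\ell,k}$ and $\widehat S_k=\sum_{t\in T_{\ell,k}}(\lambda_t^{\rm lo}-Y_t)$. On $\Omega_m$, it follows that
\begin{equation}\label{three}
\widehat S_k\le\sum_{t\in T_{\ell,k}}\big((1-r)\overline U_t-U_t\big)+\sum_{b<y\le Ll}\ \sum_{t\in T_{\ell,k}}p_t(y)+\sum_{y>Ll}\ \sum_{t=1}^{2n}p_t(y).
\end{equation}
We bound the three terms simultaneously for all such $k$ and $\ell$.

\medskip
{\bf (1.)} By convexity and $1-e^{-r}\ge r(1-r)$,
\[
\E(e^{-rU_t/b}|\F_{t-1})\le1-(1-e^{-r})\overline U_t/b\le e^{-r(1-r)\overline U_t/b}.
\]
For each fixed $\ell$, the exponential of $r/b$ times the first sum is therefore a supermartingale in $k$. There are at most $e^L$ values of $\ell$. So, outside an event of probability at most $e^{-L}$, the first term is at most $2Lb/r\le2Ll^3$.

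\medskip
{\bf (2.)} For $y,i\ge1$, define
\[
M_k^{y,i}=\prod_{1\le t\le k:\ N_{t-1}(y)=i-1}e^{p_t(y)}\,\one\{Y_t<y\}.
\]
The condition on $t$ is $\F_{t-1}$-measurable and $e^p(1-p)\le1$, so $M^{y,i}$ is a non-negative supermartingale started at $1$. Outside an event of probability at most
\[
Ll\sum_{i\le2n}\frac1{iL^5}\le\frac2{L^2},
\]
we have $\sup_kM_k^{y,i}\le iL^5$ for all $y\le Ll$ and $i\le2n$.

Take $b<y\le Ll$ and $i=1+N_k(y)$. No exceedance of $y$ occurs in $T_{\ell,k}$, so $i\le2n$ and every $t\in T_{\ell,k}$ appears in the product $M_k^{y,i}$. No indicator in this product vanishes, since otherwise $N_k(y)\ge i$. Hence
\[
\sum_{t\in T_{\ell,k}}p_t(y)\le\log M_k^{y,i}\le\log(1+N_k(y))+5l.
\]
The second term is thus at most $\Gamma_k+5Ll^2$.

\medskip
{\bf (3.)} The third term has expectation at most $Ce^{L-cLl}$. It exceeds $1$ with at most this probability.

\medskip
Outside these events, (\ref{three}) gives $\widehat S_k\le\Gamma_k+2Ll^3+5Ll^2+1$. This is below the boundary in (\ref{stop}) once $m$ exceeds an absolute constant, and smaller $m$ are covered by enlarging $C$. The exceptional probabilities add up to at most $C/L^2$, whose sum over $j\ge0$ is at most $C/\log m$. \hfill$\blacksquare$

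\subsubsection{Proof of Theorem \ref{th2}}
The event $\{\widehat\tau(m)\le k^*\}$ depends on $X$ only, so its probability tends to $0$ by Theorem \ref{th1}. Let $h=[(1+\varepsilon)h_\phi(k^*)]$ and $k=k^*+h$. Then $h\to\infty$ and $h=O(\log^2k^*)$. We show that, with probability tending to one, a detector reaches its boundary at time $k$.

For $t\ge1$, both $\lambda^{\rm up}_{k^*+t}$ and $\lambda^{\rm lo}_{k^*+t}$ differ from $\lambda_t^{(1)}$ by at most
\[
C(\delta_m+r_m)B_{k^*+t}+\sum_{j\ge t}\alpha_j(X_{k^*+t-j}+Z_{t-j}).
\]
The last sum has expectation $O(t^{-1/2})$. Lemma \ref{lemconf}, applied to $X$, therefore gives
\begin{equation}\label{approx}
\frac1h\sum_{t=1}^h\Big(|\lambda^{\rm up}_{k^*+t}-\lambda_t^{(1)}|+|\lambda^{\rm lo}_{k^*+t}-\lambda_t^{(1)}|\Big)=o_P(1).
\end{equation}

{\bf (1.)} Case $\K>0$. By Lemma \ref{lemK}, some $g_i$, a function of $n$ coordinates, achieves a value $\K_i>\K/(1+\varepsilon)$ in the definition of $\K$. For $g\in[0,1]$, $y\ge0$ and $x,x'\ge\underline c$,
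\begin{equation}\label{ratio}
1-g+gy/x\le(1-g+gy/x')\,e^{|x-x'|/\underline c}.
\end{equation}
Take $\ell=k^*+n+1$. By (\ref{approx}), (\ref{ratio}) and the ergodic theorem for $Z$, the logarithm of the product over $T_{\ell,k}$ is $h(\K_i+o_P(1))$. Since $\log(2^i\ell\log^2\ell)\sim\log k^*$, we get $\prob(\widehat D_k\ge1)\to1$.

\medskip
{\bf (2.)} Case $\K=0$. Now $\lambda_1^{(2)}\le\lambda_1^{(1)}$ a.s., so $\E(\lambda_1^{(1)}-Z_1)=\Delta$. For some $c>0$,
\[
\prob\big(\max_{1\le t\le h}Z_t>b_{k^*}\big)\le Che^{-cb_{k^*}}\to0.
\]
We work on the complementary event, on which no large count resets the detector in $T_{k^*+1,k}$. By (\ref{approx}) and the ergodic theorem,
\[
\widehat S_k\ge\sum_{t=1}^h(\lambda^{\rm lo}_{k^*+t}-Z_t)=(1+\varepsilon+o_P(1))\Psi(\log k^*).
\]

It remains to bound $\Gamma_k$. The levels $y\le b_{k^*}$ contribute at most $b_{k^*}\log(1+k)$. Put
\[
x=\log\sum_{t=1}^{k^*}e^{\phi(X_t)}=\log k^*+O_P(1).
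\]
For $y>b_{k^*}$, we have $N_k(y)=N_{k^*}(y)\le e^{x-\phi(y)}$. This integer vanishes when $y>v(x)$, and otherwise $\log(1+N_k(y))\le1+x-\phi(y)$. Thus
\[
\Gamma_k\le b_{k^*}\log(1+k)+v(x)+\Psi(x).
\]
By (\ref{psi}) and $\Psi(x)\ge x^{1+\iota}/C$, the whole boundary in (\ref{stop}) is at most $(1+o_P(1))\Psi(\log k^*)$. So $\widehat S_k$ exceeds it with probability tending to one. \hfill$\blacksquare$

\subsection{Results of the lower bound}
We construct a stationary process in $\mathcal{OD}(f_{\theta_1})$ that repeatedly tries to imitate $Q$. The part of the mean that $Q$ does not supply is placed on a rare large value, which ends the attempt. Long attempts are rare, so the moment condition allows this value to grow as an attempt goes on.

The first lemma is the duality for the Kullback--Leibler projection under a mean constraint; see Honda and Takemura (2010). We include its short proof.

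\begin{lem}\label{lemdual}
Let $q$ be a probability on $\N_0$ with finite mean $\bar q$, and let $\mu>0$. There is $g=g(q,\mu)\in[0,1]$, measurable in $(q,\mu)$ and equal to $0$ when $\bar q\le\mu$, such that $1-g+gy/\mu>0$ on the support of $q$ and the measure $\tilde q(y)=q(y)/(1-g+gy/\mu)$ on this support satisfies
\[
\sum_y\tilde q(y)\le1,\qquad\sum_yy\,\tilde q(y)=\min(\mu,\bar q).
\]
\end{lem}

\noindent{\bf Proof.}
The function $\psi(g)=\sum_yq(y)(y/\mu-1)/(1-g+gy/\mu)$ is continuous and non-increasing on $[0,1)$. For $g<1$, the two sums equal $1-g\psi(g)$ and $\mu(1+(1-g)\psi(g))$. Take for $g$ the infimum of the rationals in $[0,1)$ at which $\psi\le0$, and $g=1$ if there is none.

If $\bar q\le\mu$, then $g=0$. If $\bar q>\mu$ and $g<1$, then $\psi(g)=0$. Both cases give the claim. If $g=1$, the total mass is at most $1$ for every smaller value. Fatou's lemma then shows that $q(0)=0$ and $\sum_y\tilde q(y)\le1$, and the first moment is $\mu$. \hfill$\Box$

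\medskip
\noindent{\bf The transition kernel.}
Fix $\eta\in(0,1)$. The state space $W$ is the countable set of non-empty finite words over $\N_0$. For $w=(w_1,\ldots,w_j)$, of length $|w|=j$, define the following objects.
\begin{itemize}
\item $q_w$ is the law of $Z_{j+1}$ given $(Z_1,\ldots,Z_j)=w$. If $w$ has probability zero, $q_w$ is the point mass at $0$.
\item $\mu_w=f_{\theta_1}(w_j,\ldots,w_1,0,\ldots)$, and $g_w,\tilde q_w$ are given by Lemma \ref{lemdual} for $(q_w,\mu_w)$.
\item With $\chi_j=\log^2(j+1)$, the probability $q_w^\circ$ agrees with $\tilde q_w$ on $1\le y\le\chi_j$ and has all its remaining mass at $0$. Its mean $\nu_w$ is at most $\min(\mu_w,\chi_j)$, and $q_w^\circ(y)\ge\tilde q_w(y)$ for $0\le y\le\chi_j$.
\end{itemize}
Define also a clock $s_w$, a jump size $J_w$ and a hazard $\pi_w$. Set $s_w=1$ for one-letter words and, recursively,
\[
J_w=(1-\eta)v(s_w),\qquad \pi_w=\min\Big\{\frac12,\frac{\mu_w-\nu_w+\eta}{J_w}\Big\},\qquad s_{wy}=s_w+\pi_w\quad(y\in\N_0).
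\]
Since $v(s)\le Cs$ for $s\ge1$, we have $\pi_w\ge1/(Cs_w)$, and so $s_{wy}^2\ge s_w^2+2/C$. Thus, for some $c_0>0$,
\begin{equation}\label{clock}
s_w\ge c_0\sqrt{|w|}\quad\text{for all }w\in W.
\end{equation}

For a prescribed mean $x\ge\underline c$, let
\[
\pi(w,x)=\min\Big\{1,\ \max\Big(\pi_w,\ \frac{x-\nu_w}{J_w},\ 1-\frac{x}{\nu_w}\Big)\Big\},\qquad u(w,x)=\nu_w+\frac{x-\nu_w}{\pi(w,x)},
\]
where the third entry of the maximum is omitted if $\nu_w=0$. If $\pi(w,x)<1$, then $0\le u(w,x)\le\nu_w+J_w$. Otherwise $u(w,x)=x$.

Let ${\rm Rd}(u)$ be the law on $\{[u],[u]+1\}$ with mean $u$. Write $\Phi=e^\phi$, which is convex. Fix $\kappa\in(a,1)$ and a probability $G$ that charges every point of $\N_0$, has mean $\bar G\le\underline c$ and integrates $\Phi$. The law
\[
G_x=(1-\kappa)G+\kappa\,{\rm Rd}\big((x-(1-\kappa)\bar G)/\kappa\big)
\]
has full support and mean $x$.

The kernel $\Pi(w,x;\cdot)$ draws a letter $y$ and moves either to $wy$ (it {\it continues}) or to the one-letter word $(y)$ (it {\it restarts}):
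\begin{itemize}
\item with probability $2^{-j}$, it draws $y$ from $G_x$, and continues or restarts with equal probabilities;
\item with probability $(1-2^{-j})(1-\pi(w,x))$, it draws $y$ from $q_w^\circ$ and continues;
\item with probability $(1-2^{-j})\pi(w,x)$, it draws $y$ from ${\rm Rd}(u(w,x))$ and restarts.
\end{itemize}
The new letter has mean exactly $x$. Each transition $w\to wy$ and $w\to(y)$ has a positive probability, which is continuous in $x$.

\begin{lem}\label{lemexist}
There is a stationary ergodic $W$-valued process $(\xi_t)_{t\in\Z}$ such that, with $X_t$ the last letter of $\xi_t$,
\begin{equation}\label{kernel}
\prob(\xi_t=\cdot\,|\,\xi_s,\ s<t)=\Pi\big(\xi_{t-1},f_{\theta_1}(X_{t-1},X_{t-2},\ldots);\,\cdot\,\big),
\end{equation}
and the law $P$ of $X$ is an identifying element of $\M_\phi(\theta_1)$.
\end{lem}

\noindent{\bf Proof.}
{\bf (1.)} Moment bounds. First set $\xi_t=(0)$ for $t\le0$ and use (\ref{kernel}) for $t\ge1$. From a word $w$ of length $j$, the probability of continuing is at most $1-\pi_w+2^{-j}\le\exp(-\pi_w+2^{-j})$. Induction on $j$ gives
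\begin{equation}\label{surv}
\E\big(e^{s_{\xi_t}}\one\{|\xi_t|=j\}\big)\le e^2\quad\text{for all }t\text{ and }j.
\end{equation}
By convexity of $\phi$,
\[
\phi(J_w+\chi_j+1)\le(1-\eta)s_w+\eta\,\phi\big((\chi_j+1)/\eta\big).
\]
The last term grows at most like a power of $\log j$. Hence (\ref{clock}) and (\ref{surv}) imply
\[
\sup_t\E\Phi\big(J_{\xi_t}+\chi_{|\xi_t|}+1\big)\le\sum_{j\ge1}\exp\Big(2-\eta c_0\sqrt j+\eta\,\phi\big((\chi_j+1)/\eta\big)\Big)<\infty.
\]
Unless it is drawn from $G$, a new letter is at most $\max(J_w+\chi_j,\,x/\kappa)+1$. Therefore, by (\textbf{A1}) and Jensen's inequality,
\[
\E\Phi(X_t)\le C+\E\Phi\Big(C+\sum_{j\ge1}\frac{\alpha_j}{\kappa}X_{t-j}\Big)\le C'+\sum_{j\ge1}\frac{\alpha_j}{\kappa}\E\Phi(X_{t-j}).
\]
As $a/\kappa<1$, induction gives $\sup_t\E\Phi(X_t)<\infty$.

\medskip
{\bf (2.)} Stationary version. We use the Krylov--Bogolyubov argument. The word $\xi_t$ consists of the last $|\xi_t|$ values of $X$, and $\prob(|\xi_t|=j)\le e^{2-c_0\sqrt j}$. So the laws of $\xi_t$ are tight. The averages over $1\le i\le n$ of the laws of $(\xi_{t+i})_{t\in\Z}$ thus have a weak limit point on $W^\Z$. It is stationary and, by Fatou's lemma, satisfies $\E\Phi(X_0)<\infty$.

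For a stationary law, (\ref{kernel}) amounts to the countably many identities
\begin{equation}\label{ident}
\E\Big[\one_H\Big(\one\{\xi_0=w\}-\Pi\big(\xi_{-1},f_{\theta_1}(X_{-1},X_{-2},\ldots);w\big)\Big)\Big]=0,
\end{equation}
where $w\in W$ and $H$ prescribes finitely many of $\xi_{-1},\xi_{-2},\ldots$ These identities hold under the averaged laws. Under all these laws and their limit, $f_{\theta_1}(X_{-1},\ldots)$ is within $C\sum_{j>N}\alpha_j$ in $L^1$ of a function of $N$ coordinates. It therefore converges in law jointly with any finite set of coordinates. Since $\Pi$ is bounded and continuous in $x$, (\ref{ident}) passes to the limit.

Every shift-invariant event coincides a.s.\ with an event of $\sigma(\xi_s,\,s<0)$. So (\ref{ident}) also holds conditionally on the invariant $\sigma$-field. Almost every ergodic component thus satisfies (\ref{kernel}) and $\E\Phi(X_0)<\infty$, and we choose one. The new letter has mean $x$, so $X\in\mathcal{OD}(f_{\theta_1})$ by the tower property. Since $\phi(y)\ge\phi(1)y$ on $\N_0$, we have $P\in\M_\phi(\theta_1)$.

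\medskip
{\bf (3.)} Identification. Let $\theta\ne\theta_1$. By (\textbf{A3}), $|f_\theta(y)-f_{\theta_1}(y)|=3\delta>0$ for some finitely supported $y$. For $j$ large and beyond the support of $y$, the event $\{\sum_{i>j}\alpha_iX_{j+1-i}<\delta\}$ has positive probability. It depends only on $(X_s)_{s\le0}$, and every word has positive conditional probability given this past. So its intersection with $\{(X_j,\ldots,X_1)=(y_1,\ldots,y_j)\}$ has positive probability. On this intersection, $f_\theta$ and $f_{\theta_1}$ differ at $(X_j,X_{j-1},\ldots)$. \hfill$\Box$

\medskip
For a word $z$ of length $h$, let $Q_h(z)=\prob((Z_1,\ldots,Z_h)=z)$ and $P_h(z)=\prob((X_1,\ldots,X_h)=z\,|\,X_s,\,s\le0)$. Take $Z$ independent of $X$, and set
\[
\Lambda_h=Q_h(Z_1,\ldots,Z_h)/P_h(Z_1,\ldots,Z_h),\qquad\sigma_h=s_{(Z_1,\ldots,Z_h)}.
\]

\begin{lem}\label{lemLR}
As $h\to\infty$,
\[
(i.)\ \ \Psi(\sigma_h)\le\Big(\frac{\Delta+\eta}{1-\eta}+o_P(1)\Big)h,\qquad
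(ii.)\ \ \log\Lambda_h\le(1+o(1))(\K h+\sigma_h)+o(\sqrt h)\ \text{ a.s.}
\]
\end{lem}

\noindent{\bf Proof.}
For $t\ge2$, a subscript $t$ will stand for the word $w(t)=(Z_1,\ldots,Z_{t-1})$. Thus $\sigma_h=s_{h+1}=1+\sum_{t=2}^h\pi_t$. Let $x_t=f_{\theta_1}(Z_{t-1},\ldots,Z_1,X_0,X_{-1},\ldots)$. By (\ref{past}),
\begin{equation}\label{rho}
|x_t-\mu_t|+|\lambda_t^{(1)}-\mu_t|\le\rho_t:=t^{-\gamma'}(R(X)+R(Z)),\qquad\sum_{t\le h}\rho_t=o(\sqrt h)\ \text{ a.s.}
\end{equation}

{\it (i.)} By Lemma \ref{lemdual},
\[
\mu_t-\nu_t=(\mu_t-\bar q_t)^++\sum_{y>\chi_{t-1}}y\,\tilde q_t(y).
\]
Since $y\tilde q_t(y)\le\max(y,\mu_t)q_t(y)$, the last sum has expectation at most $\E((Z_t+\mu_t)\one\{Z_t>\chi_{t-1}\})$, which tends to $0$. Also $\bar q_t=\E(\lambda_t^{(2)}|Z_1,\ldots,Z_{t-1})$, so (\ref{past}) gives $\E|\bar q_t-\lambda_t^{(2)}|\to0$. With (\ref{rho}) and the ergodic theorem, we get $h^{-1}\sum_{t=2}^h(\mu_t-\nu_t)\to\Delta$ in $L^1$. By (\ref{psi}),
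\[
\Psi(s_{t+1})-\Psi(s_t)\le\pi_tv(s_{t+1})\le\Big(1+\frac1{2s_t}\Big)\pi_tv(s_t)\le\Big(1+\frac1{2s_t}\Big)\frac{\mu_t-\nu_t+\eta}{1-\eta}.
\]
Summing over $t$ and using (\ref{clock}) proves (i.).

\medskip
{\it (ii.)} The chain can produce a given word by restarting at time $1$ and then continuing. The first step has a.s.\ a positive conditional probability given $(X_s)_{s\le0}$. Hence
\begin{equation}\label{LR}
\log\Lambda_h\le O(1)+\sum_{t=2}^h\log\frac{q_t(Z_t)}{\Pi(w(t),x_t;w(t+1))}\quad\text{a.s.},
\end{equation}
and each term of the sum is finite.

As $Z_0$ has an exponential moment, $Z_t=O(\log t)$ and $\mu_t=O(\log t)$ a.s. By (\ref{clock}), $J_t$ grows at least like a positive power of $t$. So, a.s., $\pi_t\to0$ and, for all large $t$,
\[
Z_t\le\chi_{t-1}\qquad\text{and}\qquad\pi(w(t),x_t)\le\pi_t+C\rho_t.
\]
The second bound follows from $(x_t-\nu_t)/J_t\le\pi_t+\rho_t/J_t$ and $1-x_t/\nu_t\le\rho_t/\underline c$. For these $t$, the second branch of the kernel shows that the term of index $t$ in (\ref{LR}) is at most
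\[
\log(1-g_t+g_tZ_t/\mu_t)-\log(1-\pi_t-C\rho_t)-\log(1-2^{1-t}).
\]
Put $e_t=1-g_t+g_tZ_t/\lambda_t^{(1)}$, which is a.s.\ positive. By (\ref{ratio}) and (\ref{rho}),
\[
\log\Lambda_h\le\sum_{t=2}^h\log e_t+(1+o(1))\sigma_h+o(\sqrt h)\quad\text{a.s.}
\]

We bound the remaining sum by the comparison argument of Algoet and Cover (1988). Apply Lemma \ref{lemdual} to the law of $Z_t$ given $(Z_s)_{s<t}$, with $\mu=\lambda_t^{(1)}$, and call the resulting stake $g_t^*$. Let $e_t^*=1-g_t^*+g_t^*Z_t/\lambda_t^{(1)}$. The two relations in that lemma give
\[
\E(e_t/e_t^*\,|\,Z_s,\,s<t)\le(1-g_t)+g_t=1.
\]
So $\prod_{t=2}^he_t/e_t^*$ is a non-negative supermartingale, and it is a.s.\ bounded. The sequence $(\log e_t^*)$ is stationary and ergodic with mean at most $\K$. When $\K=0$ it vanishes identically, by Lemmas \ref{lemK} and \ref{lemdual}. In both cases, $\sum_{t=2}^h\log e_t\le(1+o(1))\K h+O(1)$ a.s., which proves (ii.). \hfill$\Box$

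\subsubsection{Proof of Theorem \ref{th3}}
Let $h=[(1-\varepsilon)h_\phi(m)]$, so that $\sqrt h=O(\log m)$, and let $P$ be given by Lemma \ref{lemexist}. We first choose $\eta$ so that
\begin{equation}\label{small}
\prob(\Lambda_h>m^\vartheta)\to0\quad\text{for some }\vartheta<1.
\end{equation}

If $\K>0$, take $\eta=1/2$. Since $\Psi(x)/x\to\infty$, Lemma \ref{lemLR}(i.) gives $\sigma_h=o_P(h)$. Part (ii.) then gives $\log\Lambda_h\le(1-\varepsilon+o_P(1))\log m$.

If $\K=0$, choose $\eta$ and $\vartheta_0\in(0,1)$ such that
\[
\frac{(1-\varepsilon)(\Delta+\eta)}{(1-\eta)\Delta}<\vartheta_0^2.
\]
By Lemma \ref{lemLR}(i.) and (\ref{psi}), with probability tending to one,
\[
\Psi(\sigma_h)\le\vartheta_0^2\,\Psi(\log m)\le\Psi(\vartheta_0\log m).
\]
Part (ii.) then gives $\log\Lambda_h\le(\vartheta_0+o_P(1))\log m$. So (\ref{small}) holds in both cases.

\medskip
We conclude with a change of measure, as in Lai (1998). On $\F_{k+h}$, the law $\prob_k$ has a density with respect to $P$. By stationarity and independence, the distribution of this density under $\prob_k$ is that of $\Lambda_h$, for every $k$. The event $H_k=\{k<\tau(m)\le k+h\}$ belongs to $\F_{k+h}$, so
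\[
\prob_k(H_k)\le m^\vartheta P(H_k)+\prob(\Lambda_h>m^\vartheta).
\]
Each trajectory belongs to at most $h$ of the events $H_k$, whence $\sum_kP(H_k)\le h$. Therefore
\[
\frac1m\sum_{m<k\le Tm}\prob_k(H_k)\le h\,m^{\vartheta-1}+T\,\prob(\Lambda_h>m^\vartheta)\longrightarrow0.
\]
\hfill$\blacksquare$

\end{document}
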